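\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\I{\mathcal{I}}
\def\K{\mathcal{K}}
\def\B{\mathcal{B}}
\def\HH{\mathcal{H}}
\def\laws{\mathcal{P}}
\def\xhat{\hat{x}}
\def\bs{\boldsymbol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}

\title{Constrained output feedback control with packet losses\\ and an unknown noise distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper treats stabilizable linear systems whose measurements are lost with known probability and whose noise is known only through its mean and covariance. A discounted second moment constraint is imposed either at the initial time or at every time. Starting from a stable observer and a strictly feasible affine policy, we construct a control law that re-optimizes a nonlinear feedback term online by convex programming. For every noise distribution with the given moments, the optimization remains feasible, the constraint holds exactly in closed loop, and the discounted quadratic cost exceeds that of the affine policy by at most a prescribed amount. Two further results hold if the plant is observable and the cost is detectable. If the initial state or the disturbance has a density, the expected stage cost converges to the least average cost of any feasible causal controller that knows the distribution. If the disturbance covariance is positive definite, the required observer and affine policy exist whenever some causal controller is stabilizing and strictly feasible for Gaussian noise. An example shows that the improvement over affine policies can be arbitrarily large.
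\end{abstract}

\section{Introduction}

The noise distribution in a stochastic model predictive control (MPC) problem is seldom known. Output feedback schemes therefore often work with means and covariances \citep{farina15} or with tail bounds \citep{ao25}, and use a linear observer. For non-Gaussian noise this can be far from optimal. Closed loop constraint satisfaction has been combined with optimal average performance when the state is measured, the distribution is known and suitable terminal conditions hold \citep{schiessl26}. Methods that learn from outputs are usually compared with linear controllers or with the Kalman filter \citep{simchowitz20,ye26}.

Packet losses add a further restriction, since the Kalman filter is stable only above a critical arrival probability \citep{sinopoli04,schenato07,mo12}. The work closest to ours is that of \citet{yan20}, who minimize a discounted cost subject to a discounted expectation constraint, using predicted inputs that are affine in the innovations. Their main theorem states that initial feasibility implies recursive feasibility and closed loop satisfaction of the constraint posed at time zero. Its corollary bounds the closed loop cost by the optimal predicted cost $J_0$. \citet{yan22} add a finite bound on the average cost for suitable discount factors, and analyse errors in the arrival probability. The cost bound $J_0$ refers to a restricted affine class, and feasibility must be found within that class. Moreover, the argument of \citet{yan20} identifies the state estimate with the conditional mean of the state. This is correct for Gaussian noise and the time-varying Kalman gain, but not in general, and we do not rely on it.

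This paper gives a control law for the same problem that uses only the first two moments of the noise and has the following properties.
\begin{enumerate}[(i).]
\item Given a stable observer and a strictly feasible affine policy, it is recursively feasible and satisfies the constraint for every distribution with these moments. The constraint may be posed at every time. The cost is within any prescribed $\eta>0$ of that of the affine policy. If the cost is detectable or the controller parameters are bounded, the state is mean-square bounded, whatever the discount factor (Theorem~\ref{thm:main}).
\item For an observable plant and a detectable cost, it attains the least average cost of all feasible causal controllers, including nonlinear ones designed for the true distribution, provided the initial state or the disturbance has a density (Theorem~\ref{thm:opt}). Under the same conditions its normalized discounted cost becomes optimal as the discount factor tends to one (Corollary~\ref{cor:disc}).
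\item For an observable plant, a detectable cost and a positive definite disturbance covariance, the hypotheses in (i) hold as soon as any causal controller is stabilizing and strictly feasible for Gaussian noise. The Gaussian cost of that controller can then be guaranteed, up to $\eta$, for every distribution (Theorem~\ref{thm:converse}).
\end{enumerate}
The control law differs from that of \citet{yan20}: its online problem uses estimated steady state moments in place of moments conditioned on the current data. It also needs strict feasibility and the allowance $\eta$. The main difficulty is to adapt without exceeding the constraint at any time, when the plant may be unstable and the noise has no moments beyond the second.

Several ingredients are known. Convex parameterizations by nonlinear functions of innovations appear in \citet{skaf09} and \citet{hokayem12}. Constraining unconditional distributions is the idea behind indirect feedback \citep{hewing20}. Replacing an unobserved loss by an unbiased estimate is a device of universal filtering \citep{weissman07}, and growing classes of predictors are standard in universal prediction \citep{gyorfi07}. We also use near-epoch dependence \citep{mcleish75}, the merging argument of \citet{blackwell62} in the role it has in filter stability \citep{vanhandel08}, and Lagrangian duality for constrained LQ control \citep[e.g.][]{tsiamis21}. That Gaussian noise is least favourable for quadratic costs is classical \citep[see also][]{taskesen23}.

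Sections~\ref{sec:problem} and~\ref{sec:param} state the problem and the form of the controller. Section~\ref{sec:pred} constructs the predicted sequences, and Section~\ref{sec:cost} estimates their cost and constraint values. The main results are proved in Section~\ref{sec:closed}. Section~\ref{sec:examples} contains two examples and Section~\ref{sec:conclusion} concludes.

\textit{Notation}: $\NN=\{0,1,\ldots\}$. The Euclidean and Frobenius norms are written $\|\cdot\|$, with $\|x\|_Q^2:=x^\top Qx$ and $\|Z\|_2:=(\EE\|Z\|^2)^{1/2}$. The pseudoinverse of $O$ is $O^\dagger$. The constants $c>0$ and $\rho\in(0,1)$ may change from line to line. They depend neither on time nor on the noise distribution beyond its first two moments.

\section{Problem description}\label{sec:problem}

\subsection{System model and feedback information}

The plant and the channel are described by
\begin{equation}\label{eq:system}
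x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad y_k=Cx_k+v_k,\qquad z_k=\gamma_ky_k,
\end{equation}
with $x_k\in\RR^{n_x}$, $u_k\in\RR^{n_u}$ and $\gamma_k\in\{0,1\}$. The sequences $\{w_k\}$, $\{v_k\}$, $\{\gamma_k\}$ are i.i.d., and are independent of each other and of $x_0$. The arrival probability $\lambda=\PP\{\gamma_k=1\}>0$ is known. The noises have zero means and known covariances $\Sigma_w\succeq0$ and $\Sigma_v\succ0$, and $x_0$ has known mean $\xhat_0$ and covariance $\Sigma_0$. We write $W:=D\Sigma_wD^\top$.

Let $\laws$ be the set of all distributions with these properties. A member of $\laws$ is \emph{regular} if $x_0$ or $Dw_0$ has a density on $\RR^{n_x}$. In the first case both noises may be discrete. A \emph{causal controller} chooses $u_k$ as a measurable function of $\{(z_j,\gamma_j)\}_{j=0}^k$.

\begin{assumption}\label{as:stab}
The pair $(A,B)$ is stabilizable, and $K$ is chosen so that $\Phi:=A+BK$ is Schur stable.
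\end{assumption}

\subsection{Optimal control problem}

Given $Q\succeq0$, $R\succ0$, a matrix $H$ and $\beta\in(0,1)$, define
\begin{gather*}
f_k:=\EE\{\|x_k\|_Q^2+\|u_k\|_R^2\},\qquad g_k:=\EE\|Hx_k\|^2,\\
J:=\sum_{k=0}^\infty\beta^kf_k,\qquad \bar J:=\limsup_{t\to\infty}\frac1t\sum_{k<t}f_k,\qquad G_k:=\sum_{i=0}^\infty\beta^ig_{k+i}.
\end{gather*}
We seek one controller that makes $J$ and $\bar J$ small and satisfies, for every distribution in $\laws$,
\begin{equation}\label{eq:constraint}
G_k\le\epsilon\quad\text{for all }k\in\K .
\end{equation}
Here $\K=\{0\}$ or $\K=\NN$. The first choice gives the closed loop constraint of \citet{yan20}. Since $g_k=G_k-\beta G_{k+1}$, the second also limits the long-run average:
\begin{equation}\label{eq:cesaro}
\limsup_{t\to\infty}\frac1t\sum_{k<t}g_k\le(1-\beta)\sup_{k\in\NN}G_k .
\end{equation}

The next assumption is not needed for recursive feasibility or constraint satisfaction.

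\begin{assumption}\label{as:obs}
The pair $(A,C)$ is observable and $(A,Q^{1/2})$ is detectable.
\end{assumption}

If $(A,Q^{1/2})$ is detectable, then every causal controller satisfies
\begin{equation}\label{eq:detect}
\EE\|x_k\|^2\le c+c\sum_{j<k}\rho^{k-j}f_j .
\end{equation}
To see this, choose $L$ with $A-LQ^{1/2}$ Schur stable, and regard $LQ^{1/2}x_k+Bu_k+Dw_k$ as the input of this stable system.

\section{Controller parameterization}\label{sec:param}

Alongside any causal controller we can run the observer
\[
\xhat_{k+1}=A\xhat_k+Bu_k+\iota_k,\qquad \iota_k:=AM_k\zeta_k,\qquad \zeta_k:=\gamma_k(y_k-C\xhat_k),
\]
where $M_k$ depends only on $\gamma_0,\ldots,\gamma_{k-1}$. Put $e_k:=x_k-\xhat_k$, $\Psi_k:=A(I-\gamma_kM_kC)$ and $\Psi_{k,j}:=\Psi_{k-1}\cdots\Psi_j$, with $\Psi_{k,k}=I$. Then $\zeta_k=\gamma_k(Ce_k+v_k)$ and
\begin{equation}\label{eq:error}
e_{k+1}=Ae_k+Dw_k-\iota_k=\Psi_ke_k+Dw_k-\gamma_kAM_kv_k .
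\end{equation}
Thus $e_k$ and $s_k:=(\gamma_k,\zeta_k)$ do not depend on the inputs. By induction, the information available at time $k$ is $\I_k:=\sigma(s_0,\ldots,s_k)$ for every causal controller. Given the arrival sequence, the covariance of $e_k$ obeys
\begin{equation}\label{eq:riccati}
\Sigma_{k+1}=\Psi_k\Sigma_k\Psi_k^\top+W+\gamma_kAM_k\Sigma_vM_k^\top A^\top .
\end{equation}

\begin{assumption}\label{as:gain}
One of the following holds.
\begin{enumerate}[(i).]
\item The gain $M_k=M$ is constant and mean-square stabilizing, that is, $\|\Psi_{k,0}\|_2\le c\rho^k$.
\item $W\succ0$, the gain is the Kalman gain $M_k=\Sigma_kC^\top(C\Sigma_kC^\top+\Sigma_v)^{-1}$, and $\sup_k\EE\tr\Sigma_k<\infty$.
\end{enumerate}
\end{assumption}

\begin{rem}
Case (i) is the assumption of \citet{yan20}. Case (ii) can tolerate more losses. For $A=\diag\{2,3\}$ and $C=[1\ \ 1]$, a constant gain requires $\lambda>35/36$ \citep{schenato07}, whereas $\lambda>8/9$ suffices for the Kalman filter \citep{mo12}.
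\end{rem}

The input has an affine part, fixed offline, and a nonlinear part, optimized online. An \emph{affine plan} with horizon $N$ is a policy
\begin{equation}\label{eq:plan}
u_k=K\xhat_k+d_k,\qquad d_k=l_k+\sum_{j=0}^{\min\{k,N-1\}}L_{k,j}\zeta_{k-j}.
\end{equation}
The coefficients $l_k$, $L_{k,j}$ are functions of the arrival indicators in the same window, and these functions do not depend on $k$ for $k\ge N$. The policies optimized at time zero by \citet{yan20} are the plans whose coefficients are deterministic and vanish for $k\ge N$. A superscript $\circ$ marks quantities generated by the plan:
\[
\xhat^\circ_{k+1}=\Phi\xhat^\circ_k+Bd_k+\iota_k,\quad \xhat_0^\circ=\xhat_0,\qquad x_k^\circ=\xhat_k^\circ+e_k,\qquad u_k^\circ=K\xhat_k^\circ+d_k .
\]
The controller can compute $\xhat^\circ_k$ and $u_k^\circ$ whatever inputs it applies. Given the arrivals, these sequences are affine in $(x_0,w,v)$. Hence $f_k^\circ$, $g_k^\circ$, $J^\circ$ and $G_k^\circ$ are the same for all members of $\laws$. The plan is \emph{strictly feasible} if $\sup_{k\in\K}G_k^\circ<\epsilon$.

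For the nonlinear part, let $\bs s=(s^{(0)},s^{(1)},\ldots)$ denote a history of data. Enumerate as $\phi_1,\phi_2,\ldots$ all products of a coordinate vector of $\RR^{n_u}$ with the sine or cosine of a rational linear form in finitely many entries of $\bs s$. Scale $\phi_i$ by a positive constant so that it is bounded by $2^{-i}$ and is $2^{-i}$-Lipschitz for the distance in \eqref{eq:features}. Then $F:=[\phi_1\ \phi_2\ \cdots]$ satisfies
\begin{equation}\label{eq:features}
\|F(\bs s)\|\le1,\qquad \|F(\bs s)-F(\tilde{\bs s})\|\le\sum_{j\ge0}2^{-j}\|s^{(j)}-\tilde s^{(j)}\| .
\end{equation}
The span of the $\phi_i$ is dense in $L^2$ for every distribution of $\bs s$. Indeed, if a function is orthogonal to all $\phi_i$, then its conditional mean given finitely many entries vanishes by uniqueness of Fourier transforms. The function is then zero by martingale convergence.

With $F_k:=F(s_k,\ldots,s_0,0,0,\ldots)$, the control law is
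\begin{equation}\label{eq:law}
u_k=K\xhat_k+d_k+F_k\theta_k,\qquad \theta_0=0,\qquad \theta_k=\frac1k\sum_{j=1}^k\theta_j^\ast .
\end{equation}
Each $\theta_j^\ast$ has finitely many nonzero entries. The averaging makes $\theta_k$ vary slowly even if the optimizers $\theta_j^\ast$ do not.

\subsection{Controller implementation}\label{sec:impl}

Fix a plan and a starting time $k_0\ge n_x$. At time $k$ the controller proceeds as follows.
\begin{enumerate}[(i).]
\item Before $z_k$ arrives, set $\theta_k^\ast=0$ if $k<k_0$, and otherwise obtain $\theta_k^\ast$ from problem \eqref{eq:opt} below.
\item After $(z_k,\gamma_k)$ is received, apply \eqref{eq:law} and update $\xhat_k$ and $\xhat_k^\circ$.
\end{enumerate}

\section{Predicted state and control sequences}\label{sec:pred}

Assumptions~\ref{as:stab} and~\ref{as:gain} are in force in this section and the next. If $\theta_k$ were equal to a constant $\theta$, the state and input would be $x_k^\circ+X_k\theta$ and $u_k^\circ+U_k\theta$, where
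\[
X_{k+1}=\Phi X_k+BF_k,\quad X_0=0,\qquad U_k=KX_k+F_k .
\]
These matrices are known to the controller and are bounded by a constant.

To describe their steady state, extend $\xi_k:=(w_k,v_k,\gamma_k)$ to an i.i.d.\ sequence indexed by all integers and independent of $x_0$. We call a process \emph{stationary} if its value at time $k$ is a fixed function of the shifted sequence $\{\xi_{k+j}\}_j$. Stationary processes carry a bar.

\begin{lem}\label{lem:observer}
There is a stationary gain $\bar M_k$, depending only on $\{\gamma_j\}_{j<k}$ and with transition matrices $\bar\Psi_{k,j}$, such that
\begin{equation}\label{eq:ebar}
\bar e_k:=\sum_{j<k}\bar\Psi_{k,j+1}(Dw_j-\gamma_jA\bar M_jv_j)
\end{equation}
converges in $L^2$. Moreover $\|e_k-\bar e_k\|_2$, $\|\Psi_{k,0}\|_2$ and $\|\Psi_{k,1}\|_2$ tend to zero.
\end{lem}

\begin{proof}
In case (i) of Assumption~\ref{as:gain}, take $\bar M_k=M$. All the claims then hold at a geometric rate.

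In case (ii), \eqref{eq:riccati} is the Riccati recursion, which is monotone and continuous in $\Sigma_k$. Its solution at time $k$, started from zero at time $k-m$, increases with $m$ to a stationary limit $\bar\Sigma_k$. For $m=k$ this solution is at most $\Sigma_k$, so
\begin{equation}\label{eq:liminf}
\EE\tr\bar\Sigma_0\le\liminf_k\|e_k\|_2^2<\infty .
\end{equation}
The limit solves the same recursion, and we let $\bar M_k$ be its Kalman gain. The terms of \eqref{eq:ebar} are orthogonal given the arrivals. Iterating \eqref{eq:riccati} shows that their conditional covariances sum to at most $\bar\Sigma_k$. Hence the series converges and $\|\bar e_0\|_2^2\le\EE\tr\bar\Sigma_0$. Since $W\succ0$, it also follows that $\|\bar\Psi_{k,j}\|_2\to0$ as $k-j\to\infty$.

Let $e_k'$ solve \eqref{eq:error} with gains $\bar M_k$ and $e_0'=e_0$. Then $\|e_k'-\bar e_k\|_2\to0$. Take zero inputs. Given the arrivals, $e'_k-e_k$ is affine in $z_0,\ldots,z_{k-1}$, so it is orthogonal to the Kalman error $e_k$. By \eqref{eq:liminf},
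\[
\|e_k'-e_k\|_2^2=\|e_k'\|_2^2-\|e_k\|_2^2\to0 .
\]
One of the orthogonal terms of $e_k'-e_k$ is $(\bar\Psi_{k,1}-\Psi_{k,1})Dw_0$, so $\|\Psi_{k,1}\|_2\to0$. Finally, $\Psi_{k,0}=\Psi_{k,1}\Psi_0$ and $\Psi_0$ is bounded.
\end{proof}

For a stationary process let $\bar Z_k^{[m]}:=\EE\{\bar Z_k\mid\xi_j,\ j\ge k-m\}$. We say that $\{Z_k\}_{k\ge0}$ is \emph{fading}, with stationary version $\bar Z_k$, if
\begin{equation}\label{eq:fading}
\|Z_k\|_2+\|\bar Z_k\|_2\le c,\qquad \|Z_k-\bar Z_k\|_2+\|\bar Z_k-\bar Z_k^{[m]}\|_2\le\delta_m\qquad(k\ge m\ge0),
\end{equation}
where $\delta_m\downarrow0$ and the bounds are the same for all members of $\laws$.

\begin{lem}\label{lem:fading}
The processes $e_k$, $s_k$, $\iota_k$, $d_k$, $F_k$, $X_k$, $U_k$, $\xhat_k^\circ$, $x_k^\circ$, $u_k^\circ$ are fading, and their stationary versions depend only on $\{\xi_j\}_{j\le k}$. Under Assumption~\ref{as:gain}(i) one can take $\delta_m=c\rho^m$.
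\end{lem}

\begin{proof}
Given the arrivals, $e_k$, $\bar e_k$ and $\bar e_k^{[m]}$ are linear in $(e_0,w,v)$, with coefficients that do not depend on the distribution. For $Z=e$, the norms in \eqref{eq:fading} are therefore constant on $\laws$. The two differences tend to zero by Lemma~\ref{lem:observer} and martingale convergence. In case (i), $\bar e_k^{[m]}$ is the part of \eqref{eq:ebar} with $j\ge k-m$, and the decay is geometric.

The noise sequences are fading. The property is preserved by sums, fixed time shifts, multiplication by a function of finitely many neighbouring $\gamma_j$, and $L^2$-bounded changes to finitely many terms. This covers $s_k$, $d_k$ and $\iota_k=Ae_k+Dw_k-e_{k+1}$.

Next let $Y_k=\Gamma(Z_k,\ldots,Z_0,0,\ldots)$, where $Z$ is fading and $\Gamma$ is Lipschitz for the distance $\sum_i\rho^i\|z^{(i)}-\tilde z^{(i)}\|$. Put $\bar Y_k=\Gamma(\bar Z_k,\bar Z_{k-1},\ldots)$. Then $\|Y_k-\bar Y_k\|_2\le c\sum_{i\le k}\rho^i\delta_{k-i}+c\rho^k$. As conditional expectation is the best $L^2$ approximation,
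\[
\|\bar Y_k-\bar Y_k^{[m]}\|_2\le\bigl\|\bar Y_k-\Gamma(\bar Z_k^{[m]},\bar Z_{k-1}^{[m-1]},\ldots,\bar Z_{k-m}^{[0]},0,\ldots)\bigr\|_2\le c\sum_{i\le m}\rho^i\delta_{m-i}+c\rho^m .
\]
So $Y$ is fading, and geometric decay is preserved. This applies to $F_k$ by \eqref{eq:features}. The remaining processes are obtained by sums and stable linear filters, up to a transient $\Phi^k\xhat_0$.
\end{proof}

\subsection{Second moments of predicted sequences}

We have $\bar\zeta_k=\gamma_k(C\bar e_k+v_k)$ and $\bar\iota_k=A\bar M_k\bar\zeta_k$. Let $\bar\I_k:=\sigma(\bar s_j:j\le k)$, and let $\HH$ be the space of square integrable $\bar\I_0$-measurable vectors in $\RR^{n_u}$. For $q\in\HH$ with time shifts $q_k$, define
\begin{gather*}
\bar x_k(q):=\bar x_k^\circ+\sum_{j\ge1}\Phi^{j-1}Bq_{k-j},\qquad \bar u_k(q):=\bar u_k^\circ+K(\bar x_k(q)-\bar x_k^\circ)+q_k,\\
\bar f(q):=\EE\{\|\bar x_0(q)\|_Q^2+\|\bar u_0(q)\|_R^2\},\qquad \bar g(q):=\EE\|H\bar x_0(q)\|^2 .
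\end{gather*}
The pair $(\bar x(q),\bar u(q))$ satisfies the state equation in \eqref{eq:system}, and $\bar f$, $\bar g$ are convex and continuous. For $q=\bar F_0\theta$ we write $\bar f(\theta)$ and $\bar g(\theta)$. In that case $\bar x_0(q)=\bar x_0^\circ+\bar X_0\theta$ and $\bar u_0(q)=\bar u_0^\circ+\bar U_0\theta$. The values $\bar f(0)=\lim f_k^\circ$ and $\bar g(0)=\lim g_k^\circ$ are known. The other values depend on the distribution and have to be estimated.

\section{Cost and constraints}\label{sec:cost}

The state is not measured, and replacing it by $\xhat_k^\circ$ would bias the estimates, because $e_k$ may be correlated with $X_k$. We remove the bias using later measurements. For $0\le j<n_x$ let
\begin{align}
\omega_{j|k}&:=\zeta_{k+j}+\gamma_{k+j}C\sum_{i<j}A^{j-1-i}\iota_{k+i}\nonumber\\
&\phantom{:}=\gamma_{k+j}\Bigl(CA^je_k+v_{k+j}+C\sum_{i<j}A^{j-1-i}Dw_{k+i}\Bigr),\label{eq:omega}
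\end{align}
where the second form follows from \eqref{eq:error}. Stack these vectors into $\bs\omega_k$ and the matrices $CA^j$ into $O$, and put
\[
\check x_k:=\xhat_k^\circ+\lambda^{-1}O^\dagger\bs\omega_k,\qquad \Pi:=I-O^\dagger O .
\]
Then $\check x_k$ is known at time $k+n_x-1$, however many packets are lost. By \eqref{eq:omega} it is fading and
\begin{equation}\label{eq:unbiased}
\EE\{\check x_k\mid x_0,\{\xi_j\}_{j<k}\}=x_k^\circ-\Pi e_k .
\end{equation}
The same identity holds for the stationary versions. Let
\[
\kappa:=2\|\Pi\bar e_0\|_2\max\{\|Q\|,\|H^\top H\|\}\sum_{j\ge0}\|\Phi^jB\| .
\]
This number is constant on $\laws$, and it is zero if $(A,C)$ is observable. For $k\ge n_x$ and $t=k-n_x+1$, define the $\I_{k-1}$-measurable convex functions
\begin{align*}
\hat f_k(\theta)&:=\bar f(0)+\kappa\|\theta\|+\frac1t\sum_{j<t}\bigl(\|X_j\theta\|_Q^2+2\check x_j^\top QX_j\theta+\|U_j\theta\|_R^2+2u_j^{\circ\top}RU_j\theta\bigr),\\
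\hat g_k(\theta)&:=\bar g(0)+\kappa\|\theta\|+\frac1t\sum_{j<t}\bigl(\|HX_j\theta\|^2+2\check x_j^\top H^\top HX_j\theta\bigr).
\end{align*}

\begin{prop}\label{prop:errors}
There is a positive sequence $b_k\downarrow0$ such that the following hold for every distribution in $\laws$ and all $k\ge n_x$.
\begin{enumerate}[(a).]
\item There is a random variable $\Delta_k\ge0$ with $\EE\Delta_k\le b_k$ such that, whenever $r\ge1$ and $\|\theta\|\le r$,
\[
\bar f(\theta)-\hat f_k(\theta)\le r^2\Delta_k,\qquad \bar g(\theta)-\hat g_k(\theta)\le r^2\Delta_k .
\]
If $(A,C)$ is observable, these bounds also hold for the absolute values.
\item Let $r_j\ge1$ be nondecreasing, and let $\theta_j^\ast$ be any $\I_{j-1}$-measurable vectors with $\|\theta_j^\ast\|\le r_j$. Then the control law \eqref{eq:law} gives
\[
|f_k-\EE\bar f(\theta_k)|\le r_k^2b_k,\qquad |g_k-\EE\bar g(\theta_k)|\le r_k^2b_k .
\]
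\end{enumerate}
Under Assumption~\ref{as:gain}(i) one can take $b_k=O(\sqrt{\log k/k})$.
\end{prop}

\begin{proof}
(a). The coefficients of the sums in $\hat f_k$ and $\hat g_k$ are averages of products such as $Z_j=X_j^\top QX_j$ or $Z_j=X_j^\top Q\check x_j$. These take values in a Hilbert space of square summable arrays. In each product both factors are fading and the first is bounded. Let $\bar Z_j$ be the product of the stationary versions, and $Z_j'$ the product of their $[m]$-approximations. Then $\|Z_j\|_2,\|Z_j'\|_2\le c$, and the Cauchy--Schwarz inequality gives
\[
\EE\|Z_j-Z_j'\|+\EE\|\bar Z_j-Z_j'\|\le c\delta_m\qquad(j\ge m).
\]
The process $Z_j'$ is stationary and depends only on $\xi_{j-m},\ldots,\xi_{j+n_x-1}$. Terms at least $m+n_x$ steps apart are independent, so their average has variance at most $c(m+n_x)/t$. Hence
\begin{equation}\label{eq:average}
\EE\Bigl\|\frac1t\sum_{j<t}Z_j-\EE\bar Z_0\Bigr\|\le c\Bigl(\delta_m+\frac mt+\sqrt{\frac{m+n_x}{t}}\Bigr).
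\end{equation}
Let $\Delta_k$ be twice the sum of the norms on the left, taken over the six coefficients. Replacing each average by $\EE\bar Z_0$ changes $\hat g_k(\theta)$ by at most $r^2\Delta_k$. Since $\bar X_0$ depends only on $\{\xi_j\}_{j<0}$, \eqref{eq:unbiased} shows that the result is
\[
\bar g(\theta)-2\EE\{\bar e_0^\top\Pi H^\top H\bar X_0\}\theta+\kappa\|\theta\| .
\]
This is at least $\bar g(\theta)$ by the choice of $\kappa$, and equals $\bar g(\theta)$ if $\Pi=0$. The same argument applies to $\hat f_k$.

(b). The averaging in \eqref{eq:law} gives $\|\theta_k-\theta_j\|\le2r_k(k-j)/k$ for $0\le j\le k$. Also
\[
x_k-x_k^\circ=\sum_{j<k}\Phi^{k-1-j}BF_j\theta_j,\qquad u_k-u_k^\circ=K(x_k-x_k^\circ)+F_k\theta_k .
\]
Fix $1\le m\le k$ and put $\vartheta:=\theta_{k-m}$. Then $(x_k,u_k)$ is within $cr_km/k$ of $(x_k^\circ+X_k\vartheta,\,u_k^\circ+U_k\vartheta)$. Replacing $x_k^\circ,u_k^\circ,X_k,U_k$ by their stationary $[m]$-approximations adds an $L^2$ error of at most $cr_k\delta_m$.

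These approximations depend only on $\{\xi_j\}_{j\ge k-m}$ and are therefore independent of $\vartheta$. Given $\vartheta$, the resulting expected stage cost is thus within $cr_k^2\delta_m$ of $\bar f(\vartheta)$. Moreover $|\bar f(\vartheta)-\bar f(\theta_k)|\le cr_k^2m/k$. All states and inputs involved have $L^2$ norm at most $cr_k$, so
\begin{equation}\label{eq:decouple}
|f_k-\EE\bar f(\theta_k)|\le cr_k^2(\delta_m+m/k),
\end{equation}
and likewise for $g_k$.

Take $m=\lceil\sqrt k\rceil$ in \eqref{eq:average} and \eqref{eq:decouple}, or $m$ of order $\log k$ when $\delta_m=c\rho^m$. The resulting bounds tend to zero, and $b_k$ can be taken as a nonincreasing majorant.
\end{proof}

Choose a level $h>\bar g(0)$, nondecreasing integers $p_k$, and nondecreasing radii $r_k\ge1$ such that $a_k:=r_k^2b_k\downarrow0$. Constant radii qualify, and so does $r_k=\max\{1,b_k^{-1/4}\}$. Let $\B_k$ be the set of vectors with norm at most $r_k$ whose entries vanish beyond the first $p_k$. The online problem is
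\begin{equation}\label{eq:opt}
\theta_k^\ast=\arg\min_{\theta\in\B_k}\ \hat f_k(\theta)\qquad\text{s.t.}\quad \hat g_k(\theta)\le\mu_k:=h-2a_k ,
\end{equation}
where the minimizer of least norm is selected. This is a second order cone program in $p_k$ parameters. For an observable plant it has a convex quadratic objective and two convex quadratic constraints.

\section{Closed loop properties}\label{sec:closed}

We first give the guarantees that hold uniformly on $\laws$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:stab} and~\ref{as:gain} hold, let the plan be strictly feasible, and let $\eta>0$. Take $h=(1-\beta)\epsilon$ if $\K=\NN$, and any $h>\bar g(0)$ if $\K=\{0\}$. For all sufficiently large $k_0$, the controller of Section~\ref{sec:impl} has the following properties for every distribution in $\laws$.
\begin{enumerate}[(a).]
\item Problem \eqref{eq:opt} is feasible at all times $k\ge k_0$.
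\item $G_k\le\epsilon$ for all $k\in\K$, and $\EE\|Hx_k\|^2\le h$ for all $k\ge k_0$.
\item $f_k\le f_k^\circ+(1-\beta)\eta$ for all $k$, and hence $J\le J^\circ+\eta$.
\item If $\{r_k\}$ is bounded or $(A,Q^{1/2})$ is detectable, then $\sup_k\EE\|x_k\|^2\le c$.
\end{enumerate}
\end{thm}

\begin{proof}
If $\K=\NN$, then $\bar g(0)=(1-\beta)\lim G_k^\circ<h$. In both cases we may therefore require
\begin{equation}\label{eq:start}
2a_{k_0}\le h-\bar g(0).
\end{equation}
Since $\hat g_k(0)=\bar g(0)$, the point $\theta=0$ is then feasible for $k\ge k_0$. This proves (a).

Let $k\ge k_0$. For $k_0\le j\le k$, Proposition~\ref{prop:errors}(a) gives
\[
\EE\bar g(\theta_j^\ast)\le\mu_j+a_j=h-a_j\le h-a_k .
\]
For $j<k_0$ we have $\bar g(\theta_j^\ast)=\bar g(0)\le h-a_k$ by \eqref{eq:start}. Convexity and Proposition~\ref{prop:errors}(b) now yield
\begin{equation}\label{eq:pointwise}
\EE\bar g(\theta_k)\le h-a_k,\qquad g_k\le h\qquad(k\ge k_0).
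\end{equation}
Before time $k_0$ the closed loop follows the plan. Choose $k_1$ with $g_k^\circ\le h$ for all $k\ge k_1$, and require $k_0\ge k_1$. If $\K=\NN$, then $G_k\le h/(1-\beta)=\epsilon$ for $k\ge k_1$. In both cases only finitely many $k\in\K$ remain. For these,
\[
G_k\le G_k^\circ+\beta^{k_0-k}h/(1-\beta)\le\epsilon
\]
once $k_0$ is large. This proves (b).

By optimality $\hat f_j(\theta_j^\ast)\le\hat f_j(0)=\bar f(0)$ for $j\ge k_0$, so $\EE\bar f(\theta_j^\ast)\le\bar f(0)+a_{k_0}$ for all $j$. As above, $f_k\le\bar f(0)+2a_{k_0}$ for $k\ge k_0$. Proposition~\ref{prop:errors}(b) with zero parameters gives $\bar f(0)\le f_k^\circ+a_k$. Thus (c) holds once $3a_{k_0}\le(1-\beta)\eta$.

If the radii are bounded, then so is $x_k-x_k^\circ$. In the other case, (d) follows from (c) and \eqref{eq:detect}. None of the conditions on $k_0$ involves the distribution.
\end{proof}

\begin{rem}
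Suppose that the assumptions of \citet{yan20} hold and that their initial problem has a strictly feasible point. Convex combinations of this point with their optimizer are strictly feasible plans for $\K=\{0\}$, with costs arbitrarily close to $J_0$. With constant radii, Theorem~\ref{thm:main} then gives recursive feasibility, $G_0\le\epsilon$, $J\le J_0+\eta$ and mean-square boundedness, with no restriction on $\beta$.
\end{rem}

To compare the closed loop with arbitrary causal controllers, we need to know that the optimal nonlinear filter gains no lasting advantage from its initial condition. Let
\[
\pi_k:=\EE\{Ae_k\mid\I_k\},\qquad \bar\pi_k:=\EE\{A\bar e_k\mid\bar\I_k\}.
\]

\begin{lem}\label{lem:filter}
Under Assumptions~\ref{as:stab}--\ref{as:gain}, $\|\pi_k-\bar\pi_k\|_2\to0$ for every regular distribution.
\end{lem}

\begin{proof}
We prove the claim for an auxiliary measure and then transfer it.

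Let $t=0$ if $x_0$ has a density, and $t=1$ otherwise. Let $\Xi$ be empty if $t=0$, and $\Xi=(x_0,v_0,\gamma_0)$ if $t=1$. Then $e_t$ has a conditional density given $\Xi$. The processes $\{e_k\}_{k\ge t}$ and $\{s_k\}_{k\ge0}$ are functions of $(\Xi,e_t,\{\xi_j\}_{j\ge t})$.

Within this proof, build the stationary processes from the sequence $\xi'$ in which $\{\xi_j\}_{j<t}$ is replaced by an independent copy. This changes $\bar e_k$ and $\bar\pi_k$ by $o(1)$ in $L^2$, since their $[k-t]$-approximations are unchanged. Let $\PP$ be the distribution of $(\Xi,\xi',e_t)$. Define $\PP'$ by keeping the distribution of $(\Xi,\xi')$ and setting $e_t=\bar e_t+\chi$, where $\chi$ is an independent standard normal vector. The gains $M_k$ are kept as they are. Under $\PP'$ the conditional density of $e_t$ is positive everywhere, so $\PP\ll\PP'$.

Changing $e_t$ changes $e_k$ by $\Psi_{k,t}$ times the difference. These two factors are independent, conditionally on $\gamma_0$ if $t=1$. By Lemma~\ref{lem:observer}, $e_k-\bar e_k$ and $s_k-\bar s_k$ therefore tend to zero in $L^2(\PP')$. For $j\ge t$,
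\[
\zeta_j=\bar\zeta_j+\gamma_jC(e_j-\bar e_j),\qquad e_{j+1}-\bar e_{j+1}=A(e_j-\bar e_j)-AM_j\zeta_j+A\bar M_j\bar\zeta_j .
\]
By induction $\I_k\subseteq\bar\I_k\vee\sigma(\Xi,\chi)$. Since $(\Xi,\chi)$ is independent of $\xi'$ under $\PP'$,
\[
\pi_k':=\EE'\{Ae_k\mid\I_k\}=\EE'\{\bar\pi_k\mid\I_k\}+o(1)\quad\text{in }L^2(\PP').
\]
Now $\bar\pi_0$ is an $L^2$ limit of Lipschitz functions of finitely many $\bar s_j$. Substituting $s_{k+j}$ into these functions shows that the distance from $\bar\pi_k$ to the $\I_k$-measurable variables tends to zero. Hence $\pi_k'-\bar\pi_k\to0$ in $L^2(\PP')$, and so in $\PP$-probability.

It remains to compare $\pi_k$ with $\pi_k'$. For $k\ge t$, put $Y_k:=\lambda^{-1}O^\dagger\bs\omega_{k+1}+\iota_k$. This variable is measurable with respect to $\I_\infty:=\sigma(s_0,s_1,\ldots)$ and is bounded in $L^2$ under both measures. By observability, \eqref{eq:omega} and \eqref{eq:error}, its conditional means given $\I_k$ are $\pi_k$ and $\pi_k'$ respectively.

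Let $Z$ be the density of $\PP$ with respect to $\PP'$ on $\I_\infty$, let $Z_k:=\EE'\{Z\mid\I_k\}$, and let $Y_k^b:=Y_k1_{\{\|Y_k\|\le b\}}$. Bayes' formula and martingale convergence give
\[
\EE\bigl\|\EE\{Y_k^b\mid\I_k\}-\EE'\{Y_k^b\mid\I_k\}\bigr\|=\EE'\bigl\|\EE'\{(Z-Z_k)Y_k^b\mid\I_k\}\bigr\|\le b\,\EE'|Z-Z_k|\to0 .
\]
The two conditional means of $Y_k-Y_k^b$ have $L^1$ norm $O(1/b)$ under their own measures, uniformly in $k$. As $\PP\ll\PP'$, both tend to zero in $\PP$-probability as $b\to\infty$, uniformly in $k$. Thus $\pi_k-\pi_k'\to0$, and hence $\pi_k-\bar\pi_k\to0$, in $\PP$-probability.

Finally, the families $\|\bar e_k\|^2$ and $\|e_k\|^2$ are uniformly integrable under $\PP$, by stationarity and Lemma~\ref{lem:observer}. So are $\|\bar\pi_k\|^2$ and $\|\pi_k\|^2$, by Jensen's inequality. The convergence therefore holds in $L^2$.
\end{proof}

\begin{lem}\label{lem:lower}
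Let Assumptions~\ref{as:stab}--\ref{as:gain} hold and let the distribution be regular. For every $\nu\ge0$,
\[
\liminf_{\alpha\uparrow1}\ \inf\ (1-\alpha)\sum_{k=0}^\infty\alpha^k(f_k+\nu g_k)\ \ge\ \Lambda(\nu):=\inf_{q\in\HH}\{\bar f(q)+\nu\bar g(q)\},
\]
where the infimum on the left is over all causal controllers.
\end{lem}

\begin{proof}
Let $S\succeq0$ be the stabilizing solution of the algebraic Riccati equation for $(A,B,Q+\nu H^\top H,R)$. Put $\Omega:=R+B^\top SB$ and $T:=-\Omega^{-1}B^\top S$, so that $A+BTA$ is Schur stable. For square integrable trajectories, completing the square gives
\begin{equation}\label{eq:square}
f_k+\nu g_k=\tr(SW)+\EE\|u_k-TAx_k\|_\Omega^2+\EE\|x_k\|_S^2-\EE\|x_{k+1}\|_S^2 .
\end{equation}

Let $\tilde x_k$ be the stationary solution of $\tilde x_{k+1}=A\tilde x_k+B\tilde u_k+\bar\iota_k$ with $\tilde u_k=T(A\tilde x_k+\bar\pi_k)$. Then $q:=\tilde u_0-K\tilde x_0-\bar d_0$ lies in $\HH$, with $\bar x_k(q)=\tilde x_k+\bar e_k$ and $\bar u_k(q)=\tilde u_k$. Applying \eqref{eq:square} to this pair gives
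\[
\Lambda(\nu)\le\Lambda^\ast:=\tr(SW)+\EE\|T(A\bar e_0-\bar\pi_0)\|_\Omega^2 .
\]

Now take a causal controller for which $\mathcal L:=(1-\alpha)\sum_k\alpha^k(f_k+\nu g_k)$ is finite. Since $u_k-TA\xhat_k$ is $\I_k$-measurable,
\[
\EE\|u_k-TAx_k\|_\Omega^2\ge\EE\|T(Ae_k-\pi_k)\|_\Omega^2 .
\]
The right side does not depend on the controller, and tends to $\Lambda^\ast-\tr(SW)$ by Lemmas~\ref{lem:observer} and~\ref{lem:filter}. For $\alpha\ge1/2$, \eqref{eq:detect} shows that the last two terms of \eqref{eq:square} contribute to $\mathcal L$ at least
\[
-\frac{(1-\alpha)^2}{\alpha}\sum_{k\ge1}\alpha^k\EE\|x_k\|_S^2\ge-c(1-\alpha)(1+\mathcal L).
\]
Hence $\mathcal L\ge\Lambda^\ast-o(1)-c(1-\alpha)(1+\mathcal L)$ as $\alpha\uparrow1$, where $c$ and the $o(1)$ term do not depend on the controller. Solving for $\mathcal L$ proves the lemma.
\end{proof}

\begin{thm}\label{thm:opt}
In the setting of Theorem~\ref{thm:main}, suppose also that Assumption~\ref{as:obs} holds and that $p_k,r_k\to\infty$. If $\K=\{0\}$, take $h$ sufficiently large, independently of the distribution. Then, for every regular distribution,
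\[
\lim_{k\to\infty}\EE\{\|x_k\|_Q^2+\|u_k\|_R^2\}=\min\bar J ,
\]
where the minimum is over all causal controllers that satisfy \eqref{eq:constraint} for that distribution.
\end{thm}

\begin{proof}
Define
\[
V:=\inf\{\bar f(q):q\in\HH,\ \bar g(q)\le h\},\qquad V_j:=\min\{\bar f(\theta):\theta\in\B_j,\ \bar g(\theta)\le h\}.
\]
If $\bar g(q)\le h$, then $\bar g((1-\tau)q)<h$ for all $\tau\in(0,1]$. The vectors $\bar F_0\theta$ with $\theta\in\bigcup_j\B_j$ are dense in $\HH$, so $V_j\downarrow V$.

For $j\ge k_0$, let $\theta$ attain $V_j$ and set
\[
\tau:=\min\Bigl\{1,\frac{2a_j+r_j^2\Delta_j}{h-\bar g(0)}\Bigr\}.
\]
The point $(1-\tau)\theta$ is feasible for \eqref{eq:opt}. This is clear if $\tau=1$. Otherwise the two-sided bound of Proposition~\ref{prop:errors}(a) gives
\[
\hat g_j((1-\tau)\theta)\le h-\tau(h-\bar g(0))+r_j^2\Delta_j=\mu_j .
\]
By optimality and convexity, $\bar f(\theta_j^\ast)\le V_j+\tau\bar f(0)+2r_j^2\Delta_j$. Taking expectations, averaging over $j$ and using Proposition~\ref{prop:errors}(b), we obtain
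\begin{equation}\label{eq:oracle}
f_k\le\frac1k\sum_{j=k_0}^k(V_j+ca_j)+\frac{k_0}k\bar f(0)+a_k .
\end{equation}
Thus $\limsup f_k\le V$. As $\bar g(0)<h$, Slater's condition holds, and there is $\nu\ge0$ with $V=\Lambda(\nu)-\nu h$. By \eqref{eq:pointwise}, $\EE\bar f(\theta_k)\ge\Lambda(\nu)-\nu\EE\bar g(\theta_k)\ge V$. Hence $f_k\to V$.

Consider any causal controller satisfying \eqref{eq:constraint}. We must show $\bar J\ge V$, and may assume $\bar J\le\bar f(0)$ because $V\le\bar f(0)$. The upper long-run average of its sequence $g_k$ is then at most $h$. For $\K=\NN$ this is \eqref{eq:cesaro}. For $\K=\{0\}$, \eqref{eq:detect} bounds that average by $c(1+\bar f(0))$, and we take $h$ above this constant. The upper Abel limit of a nonnegative sequence is at most its upper Ces\`aro limit. Lemma~\ref{lem:lower} therefore gives $\Lambda(\nu)\le\bar J+\nu h$, that is, $\bar J\ge V$. Our controller satisfies \eqref{eq:constraint} and attains this value.
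\end{proof}

Inequality \eqref{eq:oracle} does not use regularity. Under Assumption~\ref{as:gain}(i), with $p_k$ and $r_k$ constant, it shows that $f_k$ exceeds the constrained optimum over the fixed parameter set by $O(\sqrt{\log k/k})$, uniformly on $\laws$.

\begin{cor}\label{cor:disc}
Let Assumptions~\ref{as:stab}--\ref{as:gain} hold. Fix a plan, a level $h>\bar g(0)$, sequences $p_k,r_k\to\infty$ and a sufficiently large $k_0$. Let $\K=\{0\}$ and $\epsilon=h/(1-\beta)$. For all $\beta$ close enough to one, the resulting controller satisfies $G_0\le\epsilon$ throughout $\laws$. For each regular distribution,
\[
(1-\beta)(J-J^\ast)\to0\qquad\text{as }\beta\uparrow1,
\]
where $J^\ast$ is the infimum of $J$ over all causal controllers with $G_0\le\epsilon$ for that distribution.
\end{cor}

\begin{proof}
Choose $k_0$ so that \eqref{eq:start} holds and $\sum_{k<k_0}(g_k^\circ-h)<0$. The proofs of \eqref{eq:pointwise} and of $f_k\to V$ use only the first condition. Thus $G_0-\epsilon\le\sum_{k<k_0}\beta^k(g_k^\circ-h)<0$ for $\beta$ near one. It follows that $J^\ast\le J$, and also $(1-\beta)J\to V$. With $\nu$ as in the previous proof, Lemma~\ref{lem:lower} gives $(1-\beta)J^\ast\ge\Lambda(\nu)-\nu h-o(1)=V-o(1)$.
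\end{proof}

The last result shows that, when $W\succ0$, nothing is lost by assuming a stable observer and a strictly feasible plan.

\begin{thm}\label{thm:converse}
Let Assumptions~\ref{as:stab} and~\ref{as:obs} hold and let $W\succ0$. The following are equivalent.
\begin{enumerate}[(a).]
\item For the Gaussian member of $\laws$, some causal controller has $\sup_kf_k<\infty$ and $\sup_{k\in\K}G_k<\epsilon$.
\item Assumption~\ref{as:gain}(ii) holds and a strictly feasible plan exists for that observer.
\end{enumerate}
If the controller in (a) has discounted cost $J'$ and $\eta>0$, then the controller of Theorems~\ref{thm:main} and~\ref{thm:opt} can be chosen so that $J\le J'+\eta$ for every distribution in $\laws$.
\end{thm}

\begin{proof}
A plan as in (b) is a controller as in (a), by Lemma~\ref{lem:fading}. Assume (a), and use the Gaussian distribution and the Kalman gain. Then $\EE\{e_k\mid\I_{k-1}\}=0$, so $\EE\tr\Sigma_k\le\EE\|x_k\|^2$. This is bounded by \eqref{eq:detect}, which proves Assumption~\ref{as:gain}(ii). We build the plan from an initial part and a tail.

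\emph{Initial part.} Let $\mathcal A$ be the orthogonal projection in $L^2$ onto the closed subspace of variables that are affine in $(x_0,w,v)$ given all arrivals. It acts componentwise and fixes $e_k$, $\iota_k$ and their stationary versions. The innovations are jointly Gaussian with $(x_0,w,v)$ given the arrivals. Hence $\mathcal A$ maps a function of the arrivals and finitely many innovations to its conditional affine regression on those innovations.

For the controller in (a), put $d_k^1:=\mathcal A(u_k-K\xhat_k)$. This sequence is bounded in $L^2$, and $d_k^1$ is affine in $\zeta_0,\ldots,\zeta_k$ with coefficients depending on $\gamma_0,\ldots,\gamma_k$. By linearity, the policy $K\xhat_k+d_k^1$ generates $x_k^1=\mathcal Ax_k$ and $u_k^1=\mathcal Au_k$. Therefore $f_k^1\le f_k$ and $g_k^1\le g_k$.

\emph{Tail.} If $\K=\{0\}$, take $d^2=0$. If $\K=\NN$, define $\bar f$ and $\bar g$ using the plan $d=0$. The Gaussian distribution is regular because $W\succ0$. Lemma~\ref{lem:lower} and \eqref{eq:cesaro} give
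\[
\nu\inf_q\bar g(q)\le\Lambda(\nu)\le\sup_kf_k+\nu(1-\beta)\sup_kG_k .
\]
Letting $\nu\to\infty$, we find $q\in\HH$ with $\bar g(q)<(1-\beta)\epsilon$. By continuity we may take $q$ to depend on finitely many $\bar s_j$. On functions of $\xi$ the projection commutes with time shifts, so $\bar x_0(\mathcal Aq)=\mathcal A\bar x_0(q)$ and $\bar g(\mathcal Aq)\le\bar g(q)$.

The variable $\mathcal Aq$ is affine in finitely many $\bar\zeta_j$, with coefficients depending on $\{\gamma_j\}_{j\le0}$. Set all coefficients to zero on the event that one of them exceeds a large bound. Then replace them by their conditional means given a long finite window of arrivals. By dominated and martingale convergence, both changes can be made arbitrarily small in $L^2$. We obtain a plan $d^2$ for which Lemma~\ref{lem:fading} gives $\lim_kG_k^2<\epsilon$.

\emph{Interpolation.} Put $\alpha_k:=\min\{1,k/N\}$ and $d_k:=(1-\alpha_k)d_k^1+\alpha_kd_k^2$. For large $N$ this is a plan with horizon $N$. Its state satisfies
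\[
x_k^\circ-(1-\alpha_k)x_k^1-\alpha_kx_k^2=\sum_{j<k}\Phi^{k-1-j}B(\alpha_j-\alpha_k)(d_j^2-d_j^1).
\]
Since $|\alpha_j-\alpha_k|\le|j-k|/N$, this is $O(1/N)$ in $L^2$, uniformly in $k$. The corresponding difference of inputs is $K$ times this vector. Convexity now gives
\[
J^\circ\le J'+O(1/N),\qquad G_k^\circ\le(1-\alpha_k)G_k^1+\alpha_kG_k^2+O(1/N),
\]
uniformly in $k$. If $\K=\{0\}$, the plan is strictly feasible for large $N$ because $\alpha_0=0$. If $\K=\NN$, there are $\epsilon'<\epsilon$ and $k_1$ with $G_k^1\le\epsilon'$ for all $k$ and $G_k^2\le\epsilon'$ for $k\ge k_1$. For $k<k_1$ we have $\alpha_k=O(1/N)$. Hence $\sup_kG_k^\circ\le\epsilon'+O(1/N)<\epsilon$ for large $N$.

This proves (b). For the last claim, take $N$ so large that also $J^\circ\le J'+\eta/2$, and apply Theorem~\ref{thm:main} with $\eta/2$.
\end{proof}

Any guarantee that is valid on $\laws$ must hold for Gaussian noise. Under the assumptions of Theorem~\ref{thm:converse}, no mean-square stabilizing, strictly feasible controller can therefore work on all of $\laws$ for a larger set of triples $(\lambda,\beta,\epsilon)$. Nor can it guarantee a discounted cost below the infimum of the bounds obtained here.

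\section{Numerical examples}\label{sec:examples}

The values in both examples are computed analytically.

\textit{Example A}: This example shows that the gain over affine policies is unbounded. Let $A=B=C=D=H=Q=R=1$, $K=-1$, $M=1$ and $\K=\NN$. Let $x_0$ be uniform on $[-1/8,1/8]$, and let $w_k=\pm1$ and $v_k=\pm\sigma$ with equal probabilities. Here $\sigma\ge1/\lambda$ and $\sigma-1/4$ is an integer. Assumptions~\ref{as:stab}--\ref{as:gain} hold and the distribution is regular. Take any $\epsilon$ for which a strictly feasible plan exists.

For Gaussian noise with these moments, $g_k$ is at least the Kalman prediction variance without losses. This variance tends to $(1+\sqrt{1+4\sigma^2})/2>\sigma$. Hence every affine plan has $\bar J>\sigma$, every bound on $\bar J$ that is valid throughout $\laws$ exceeds $\sigma$, and $(1-\beta)\epsilon>\sigma$.

For the actual distribution, the fractional part of $y_k-\sum_{j<k}u_j$ lies in $[1/8,3/8]$ if $v_k=\sigma$ and in $[5/8,7/8]$ otherwise. Each received packet thus reveals $x_k$, and $u_k=-\gamma_kx_k$ is causal. It gives $g_{k+1}=(1-\lambda)g_k+1$, so $g_k\le1/\lambda$ and $f_k\le1+1/\lambda$. In particular it satisfies \eqref{eq:constraint}. By Theorem~\ref{thm:opt}, our controller achieves $\lim f_k\le1+1/\lambda$ without knowing this structure. For $\lambda=0.6$ and $\sigma=100.25$ its limiting cost is at most $2.67$, whereas that of every affine plan exceeds $100$.

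\textit{Example B}: This example shows that observability cannot be weakened to detectability in Theorem~\ref{thm:opt}. Let $Q=I$, $R=1$, $H=0$ and
\[
x^{(1)}_{k+1}=w^{(1)}_k,\qquad x^{(2)}_{k+1}=w^{(2)}_k,\qquad x^{(3)}_{k+1}=x^{(2)}_k+u_k+w_k^{(3)},\qquad y_k=x_k^{(1)}+v_k .
\]
The matrix $A$ is nilpotent, so the plant is detectable. Let $x_0$, $w_k^{(1)}$, $w_k^{(3)}$, $v_k$ be independent and standard normal, and let $w_k^{(2)}=\pm((w_k^{(1)})^2-1)$ with a fixed sign. Both signs give regular distributions with $\Sigma_w=\diag\{1,2,1\}$.

If the sign is known, then $u_k=\mp\gamma_k(y_k^2-2)/8$ gives $\bar J=6-\lambda/4$. However, the measurements do not depend on the sign. For any single controller, the term $\EE\{x_k^{(2)}u_k\}$, $k\ge1$, therefore cancels when the costs for the two signs are averaged. That controller has $\bar J\ge6$ for at least one of them.

\section{Conclusion}\label{sec:conclusion}

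A discounted expectation constraint can be enforced over a lossy channel, at every time and for every noise distribution with given second moments, while a nonlinear feedback law is optimized online. This requires a stable observer and a strictly feasible affine policy. For observable plants with detectable costs and positive definite disturbance covariance, these exist exactly when the Gaussian problem has a strictly feasible stabilizing solution. Under the same observability and detectability conditions, the controller attains the optimal constrained average cost for every regular distribution. We have not optimized the margins $a_k$, the starting time $k_0$ or the size of the plan, and we claim no rate in Theorem~\ref{thm:opt} that is uniform over distributions. Practical choices of these quantities, and losses on the actuator channel, remain to be studied.

\end{document}
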